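# A Sharp Threshold for Transfer from Unlabeled Domains in Gaussian Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification of two balanced Gaussian classes in dimension $p$, using $K$ domains with $n$ unlabeled observations each and a few labeled target observations. Each mean difference is a bounded shared signal plus an independent isotropic deviation of size $\alpha$. The covariance matrix is common, well conditioned and otherwise unknown. We identify an explicit index $\Theta\asymp\alpha^2n\sqrt K/p$ with a transition at one.

If $\Theta$ converges to a limit above one and $\log^{20}p\le K\le p^2/\log^{20}p$, a polynomial-time classifier with any diverging number of labels attains the error of the oracle that knows the shared signal and the covariance. If the limit is below one and $K\to\infty$, two worst-case lower bounds hold. With $K=o(p/\log p)$ and $o(p)$ labels, no classifier that reduces the unlabeled data to domainwise sample means and covariances beats guessing. With $Kn\le p^{2-\epsilon}$ and at most $\sqrt p$ labels, low-degree polynomials of the raw data are asymptotically uncorrelated with the test label.

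For every $K\ge2$, order $\min\{p^2,p\sqrt K/\alpha^2\}$ unlabeled observations suffice in polynomial time. Thus two different domains need only order $p$ observations, while identical domains face a low-degree barrier near $p^2$.

## 1 Introduction

Linear discriminant analysis (LDA) separates two Gaussian classes along the direction $\Sigma^{-1}\mu$, where $\mu$ is the mean difference and $\Sigma$ is the covariance matrix. For a dense signal of bounded strength, supervised learning needs a number of labels proportional to the dimension $p$.

Transfer learning draws some of these labels from related domains. Zhang, Auddy and Li (2025) studied this for random mean differences. Zhang, Fan, Luo and Hu (2026) introduced the decomposition
$$\mu_k=\bar\mu+\delta_k$$
into a deterministic shared signal and a random deviation. They derived error limits and optimal transfer weights under spiked covariances, including lower spikes. In their theory every domain has order $p$ labels, and a source is penalized for the size of its deviation.

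Suppose instead that labels are scarce everywhere. With a known isotropic covariance, unlabeled data are well understood (Nguyen and Couillet, 2023). With an unknown covariance, their second moments reveal only $\Sigma+\mu\mu^\top/4$, and a lower spike along $\mu$ hides the signal completely. For one domain with well-separated classes, Davis, Díaz and Wang (2021) showed that about $p$ observations suffice statistically. They conjectured that efficient methods need about $p^2$; see also Mao and Wein (2021). Sources identical to the target only enlarge that one domain.

We show that sources which differ from the target remove this barrier. A common covariance can hide $\bar\mu\bar\mu^\top$, but it cannot also hide the cross terms $\bar\mu\delta_k^\top+\delta_k\bar\mu^\top$, which change with $k$. This differs from existing work on transfer for Gaussian mixtures (Tian et al., 2022; Chakraborty and Nandy, 2026), where a source helps through its similarity to the target.

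Our main contribution is to find exactly when these cross terms become usable, for balanced Gaussian classes with a common, well-conditioned covariance. The answer is $\Theta=1$, with $\Theta$ defined in (1).

- Above one, for $\log^{20}p\le K\le p^2/\log^{20}p$, a spectral classifier has an explicit limiting error. One refinement step attains the oracle error (Theorem 1).
- Below one, for $1\ll K\ll p/\log p$ and $o(p)$ labels, all classifiers based on domainwise means and covariances fail in the worst case, whatever their running time (Theorem 2).
- Below one, for $K\to\infty$, few labels and a subquadratic sample size, low-degree polynomials of the raw data also fail (Theorem 3).

Theorem 4 gives the corresponding upper bound, up to constants, for every $K\ge2$. Theorem 5 shows that the quadratic low-degree barrier returns if each covariance may depend on its own domain's deviation.

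Several ingredients have precedents. Comparing covariances across groups underlies sliced average variance estimation (Cook and Weisberg, 1991), nonstationary source separation (Pham and Cardoso, 2001) and contrastive PCA (Abid et al., 2018). Our spectral statistic is a weighted and debiased version of the first. Sharp thresholds are known for spiked Fisher matrices (Wang and Yao, 2017), for finitely many hidden directions (Troiani et al., 2024), and for unfolded tensors with independent noise (Ben Arous, Huang and Huang, 2023). Our refinement step is related to Fourier PCA (Goyal, Vempala and Xiao, 2014).

Theorem 2 uses the second moment method, as in Banks et al. (2018). Theorem 3 builds on the cumulant method of Schramm and Wein (2022), which Sohn and Wein (2025) used to reach a sharp threshold. Here the noise covariance depends on the signal, so we extend their inequality to that case without losing the constant.

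Section 2 states the model and the results, with homogeneous covariances in Subsection 2.1 and heterogeneous covariances in Subsection 2.2. Section 3 concludes. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\psi_1}$ for the subexponential norm. The standard normal distribution function is $\Phi$, and $\operatorname{avg}$ denotes an average over domains. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. The constant $\kappa\ge1$ below is fixed, and $c,C>0$ may depend on it. Other parameters may vary with $p$.

## 2 Transfer learning from unlabeled domains

Domain $K$ is the target. Every domain provides $n$ unlabeled observations, and $N=Kn$. The target also provides $m$ labeled observations. We write $\mathrm{Err}(\widehat y)$ for the misclassification probability on a new target observation $(x_*,y_*)$, given the training data and the parameters.

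**Assumption 1.** Given the parameters, all observations are independent. One from domain $k$ has the form
$$x=c_k+y\mu_k/2+\Sigma_k^{1/2}z,$$
where $y$ is uniform on $\{\pm1\}$ and $z\sim N(0,I_p)$ is independent of $y$. The centers $c_k$ are arbitrary and unknown. Moreover, $n\ge8$ and $N\le p^3$.

**Assumption 2.** We have $\mu_k=\bar\mu+\delta_k$, where $\bar\mu$ is deterministic and $\kappa^{-1}\le\|\bar\mu\|\le\kappa$. The coordinates of $\delta_1,\dots,\delta_K$ are independent, with mean zero, variance $\alpha^2/p$ and sub-Gaussian norm at most $\kappa\alpha/\sqrt p$. Here $0\le\alpha\le\kappa$.

Put $\nu_k=\mu_k/2$, $\bar\nu=\bar\mu/2$ and $e_k=\delta_k/2$. Each classifier that we construct first learns a subspace $F$ of bounded dimension from unlabeled data. It then applies Fisher's rule to the labeled data projected on $F$. We call this *Fisher's rule on $F$*.

### 2.1 Homogeneous covariance case

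**Assumption 3.** $\Sigma_1=\dots=\Sigma_K=\Sigma$ is deterministic, with eigenvalues in $[\kappa^{-1},\kappa]$.

Let $\Delta^2=\bar\mu^\top\Sigma^{-1}\bar\mu$ and $T=\Sigma+\bar\nu\bar\nu^\top$. Define
$$b^2=\bar\nu^\top T^{-1}\bar\nu=\frac{\Delta^2}{4+\Delta^2},\qquad a=\frac{\alpha^2}{4}\sqrt{\frac{\operatorname{tr}T^{-2}}{p}},\qquad \Theta=\frac{ab^2n\sqrt K}{p}.\tag{1}$$

Split the sources into sets $\mathcal K_0,\mathcal K_1,\mathcal K_2$ with $|\mathcal K_0|=|\mathcal K_2|=\lfloor K/\log p\rfloor$. Let $S_k$ be the sample covariance of the unlabeled data in domain $k$, with divisor $n-1$. Set
$$\widehat T=\operatorname{avg}_{\mathcal K_0}S_k,\qquad \Gamma=\widehat T^{-1},\qquad \widetilde S_k=\Gamma^{1/2}S_k\Gamma^{1/2},\qquad \bar S=\operatorname{avg}_{\mathcal K_1}\widetilde S_k,$$
$$\widehat M=\operatorname{avg}_{\mathcal K_1}(\widetilde S_k-I)\Gamma(\widetilde S_k-I)-\frac{\operatorname{tr}(\Gamma\bar S)}{n-1}\,\bar S.$$
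Let $\widehat v$ be a unit top eigenvector of $\widehat M$, and put $\widehat d_1=\Gamma^{1/2}\widehat v$. The *spectral classifier* $\widehat y_1$ is Fisher's rule on the span of $\widehat d_1$.

For the refinement, divide the unlabeled data of each domain into groups $x_1,\dots,x_8$. For each group form
$$w=x_1+x_2-2x_3,\qquad w'=x_6+x_7-2x_8,$$
$$R=(x_1-x_2)(x_1-x_2)^\top-(x_4-x_5)(x_4-x_5)^\top.$$
For $q\in\mathbb R^p$, let $\widehat W_q$ be the average of $\cos(q^\top w)R$ over the groups. For later use, let $\widehat W_*$ be the average of $p^{-1/2}(\|w'\|^2-\|w\|^2)R$.

Compute $\widehat W_q$ from the domains in $\mathcal K_2$ with $q=\widehat d_1/2$, and let $\widehat u$ be its top eigenvector. The *refined classifier* $\widehat y_2$ is Fisher's rule on the span of $\Gamma\widehat u$. Neither classifier uses any model parameter.

**Theorem 1.** Suppose that Assumptions 1–3 hold, $\log^{20}p\le K\le p^2/\log^{20}p$, $m\to\infty$, and $\Theta\to\theta\in(1,\infty)$. Then, in probability,
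$$\mathrm{Err}(\widehat y_1)-\Phi\left(-\Delta\sqrt{\frac{\theta^2-1}{4\theta^2+\Delta^2}}\right)\to0,\qquad \mathrm{Err}(\widehat y_2)-\Phi(-\Delta/2)\to0.$$

*Remark.* For Gaussian deviations and $m=o(p)$, the second limit is optimal. Indeed, reveal $\bar\mu,\Sigma,c_K$ and all target training labels. The predictive law of $x_*$ given $y_*$ is then Gaussian, with mean $c_K+y_*(\bar\nu+\widehat e)$ and covariance at least $\Sigma$. Here $\widehat e$ is the posterior mean of $e_K$, and $\mathbb E\|\widehat e\|^2\le C\alpha^4(n+m)/p\to0$.

The lower bounds use the following *masking prior*. Fix $b\in(0,1)$ and a diagonal matrix $T$ with entries bounded away from zero and infinity. Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$ and set
$$c_k=0,\qquad \bar\nu=bT^{1/2}v,\qquad \Sigma=T-\bar\nu\bar\nu^\top.\tag{2}$$
The coordinates of the $\delta_k$ are uniform on $\{\pm\alpha/\sqrt p\}$. For a suitable $\kappa$, every $v$ satisfies Assumptions 2 and 3, with the same $\Delta$ and $\Theta$. The classifier may know $T$, $b$ and $\alpha$. When $T=\sigma^2I$, the covariance in (2) is the spiked model of Zhang et al. (2026), with one lower spike along the shared signal.

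**Theorem 2.** Under Assumption 1 and the masking prior, suppose that $K\to\infty$, $K\log p=o(p)$, $m=o(p)$, and $\Theta\to\theta\in(0,1)$. Let $\widehat y$ be any classifier that uses the unlabeled data only through the sample mean and sample covariance of each domain. Then $\mathbb E\,\mathrm{Err}(\widehat y)\ge1/2-o(1)$.

*Remark.* The classifier $\widehat y_1$ belongs to this class. Hence $\Theta=1$ is the exact worst-case threshold for the class when $\log^{20}p\le K\ll p/\log p$ and $1\ll m\ll p$. No computational conjecture is involved.

We next allow access to the raw data. Define
$$\mathrm{Corr}_D^2=\sup_f\frac{(\mathbb E[y_*f])^2}{\mathbb E f^2}.$$
The supremum is over polynomials of degree at most $D$ in all feature vectors, including $x_*$. Their coefficients may depend on the observed labels. The least mean squared error of such a predictor of $y_*$ is $1-\mathrm{Corr}_D^2$.

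**Theorem 3.** Under Assumption 1 and the masking prior, suppose that $\varepsilon\in(0,1)$ and $L\ge1$ satisfy
$$\Theta\Big(1+\frac{\sqrt a}{bK^{1/4}}\Big)^2\le1-\varepsilon,\tag{3}$$
$$(N+p)\max\{m^2,p\}\le p^3/L^6.\tag{4}$$
Then $\mathrm{Corr}_D^2\le C/(\varepsilon L)$ for all $D\le c(\varepsilon L)^{1/5}$.

*Remark.* For some fixed $\varepsilon$, condition (3) holds eventually if $K\to\infty$ and $\Theta\to\theta<1$. For arbitrary $K$, it holds if $N\alpha^2\le cp\sqrt K$. In either case, fix $\epsilon\in(0,1/2]$. Polynomials of degree $p^{\epsilon/31}$ then have vanishing correlation if $N\le p^{2-\epsilon}$ and $m\le\sqrt p$, or if $N=O(p)$ and $m\le p^{1-\epsilon}$.

Such bounds are evidence of computational hardness, but do not prove it for all efficient algorithms. For example, lattice methods evade them in some noiseless problems (Zadik et al., 2022).

**Theorem 4.** Suppose that Assumptions 1–3 hold and $K\ge2$. For every $\varepsilon>0$ there are a constant $C_0$ and a polynomial-time classifier, both depending only on $(\varepsilon,\kappa)$, with the following property. If $p$ is large, $m\ge C_0$, and
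$$N\ge C_0\min\{p^2,\ p\sqrt K/\alpha^2\},$$
then $\mathbb E\,\mathrm{Err}\le\Phi(-\Delta/2)+\varepsilon$. If also $K\le\kappa$, the expected excess over the target's Bayes error is at most $\varepsilon$. Without the restriction on running time, the same conclusions hold for $N\ge C_0p$.

*Remark.* Take two domains and a fixed $\alpha>0$. Order $p$ unlabeled observations and a bounded number of labels then give nearly the Bayes error. If $\alpha=0$, Theorem 3 shows that, with the same unlabeled sample size, low-degree polynomials fail even with $p^{1-\epsilon}$ labels.

### 2.2 Heterogeneous covariance case

**Assumption 4.** Each $\Sigma_k$ has eigenvalues in $[\kappa^{-1},\kappa]$ and may depend on $\delta_k$.

For the lower bound, modify the masking prior as follows. Take $T=\sigma^2I$ with $b+\alpha/(2\sigma)$ bounded away from one from below, and set $\Sigma_k=T-\nu_k\nu_k^\top$.

**Theorem 5.** Suppose that Assumptions 1, 2 and 4 hold and $K\ge1$.

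(i) For every $\varepsilon>0$ there is $C_0=C_0(\varepsilon,\kappa)$ with the following property. For large $p$ and $m\ge C_0$, expected error at most $\Phi(-\|\bar\mu\|/(2\sqrt\kappa))+\varepsilon$ is attainable if $N\ge C_0p$. It is attainable in polynomial time if $N\ge C_0p^2$.

(ii) Under the modified prior, (4) alone implies $\mathrm{Corr}_D^2\le C/L$ for $D\le cL^{1/5}$.

*Remark.* Part (ii) uses the dependence of $\Sigma_k$ on $\delta_k$, which the heterogeneous model of Zhang et al. (2026) does not allow. It shows that some restriction on the covariances is needed for the gain in Theorem 4.

## 3 Conclusion

For balanced Gaussian classes with a common unknown covariance, variation between domains can substitute for labels. In the ranges of Theorems 1–3, the transition occurs at $\Theta=1$. Above it, an efficient classifier matches the shared-signal oracle. Below it, covariance summaries and low-degree polynomials fail in the worst case.

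Several questions remain open. For bounded $K$ we locate the threshold only up to a constant. We do not know whether $\widehat y_1$ is optimal among classifiers based on covariance summaries. Unbalanced classes make third moments informative and need a separate analysis.

## A Appendix

### A.1 Preliminary lemmas

Let $G$ be a deterministic matrix of bounded norm and $\mathcal K$ a deterministic set of domains. The Hanson–Wright and Hoeffding inequalities and the norm bound for sub-Gaussian matrices (Vershynin, 2018) give, w.h.p. and uniformly in $k,l$,
$$e_k^\top Ge_l=\frac{\alpha^2\operatorname{tr}G}{4p}\mathbf 1_{k=l}+o(\alpha^2),\qquad e_k^\top G\bar\nu=o(\alpha),\tag{5}$$
$$\|\operatorname{avg}_{\mathcal K}e_ke_k^\top\|\le C\alpha^2(|\mathcal K|^{-1}+p^{-1}).\tag{6}$$
In the upper bounds we condition on deviations that satisfy these estimates.

Let $F$ have bounded dimension and be independent of the labeled data given the parameters. As $m\to\infty$, Fisher's rule on $F$ has error
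$$\Phi\Big(-\max_{d\in F\setminus\{0\}}\frac{d^\top\nu_K}{\sqrt{d^\top\Sigma_Kd}}\Big)+o_p(1).\tag{7}$$
This is the law of large numbers. By affine equivariance, the convergence is uniform when the maximum lies in a compact subset of $(0,\infty)$.

**Lemma 1.** Let $Y_i$ be independent $p\times p$ matrices and $G_i$ deterministic matrices such that $\|u^\top Y_iw\|_{\psi_1}\le\|G_iw\|$ for all unit $u,w$. For $t\ge1$, with probability at least $1-2e^{-tp}$,
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\le C\Big(tp\Big\|\sum_iG_i^\top G_i\Big\|\Big)^{1/2}+Ctp\max_i\|G_i\|.$$

*Proof.* Apply Bernstein's inequality to each pair $u,w$ in a $1/4$-net of the sphere with at most $9^p$ points. ∎

**Lemma 2.** Let $\psi(t)=\cos(2t)(1-\cos2t)$. Compute $\widehat W_q$ and $\widehat W_*$ from a set $\mathcal K$ of domains with $N'=n|\mathcal K|\ge p$. Under Assumption 3 or 4,
$$\mathbb E\widehat W_q=\operatorname{avg}_{\mathcal K}e^{-3q^\top\Sigma_kq}\psi(q^\top\nu_k)\nu_k\nu_k^\top,\qquad \mathbb E\widehat W_*=\frac4{\sqrt p}\operatorname{avg}_{\mathcal K}\|\nu_k\|^2\nu_k\nu_k^\top.$$
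W.h.p., $\|\widehat W_q-\mathbb E\widehat W_q\|\le C\sqrt{p/N'}$ simultaneously over any given set of $e^{O(p)}$ vectors $q$. The same bound holds for $\widehat W_*$ if $N'\ge p^2$.

*Proof.* The noises in $x_1-x_2$ and $x_4-x_5$ are independent of the labels and of $(w,w')$. Conditionally on these variables, $R$ has mean $4(\mathbf 1_{y_1\ne y_2}-\mathbf 1_{y_4\ne y_5})\nu_k\nu_k^\top$. For any weight $g=g(w,w')$, it follows that
$$\mathbb E[gR]=\big(\mathbb E[g\mid y_1\ne y_2]-\mathbb E[g\mid y_1=y_2]\big)\nu_k\nu_k^\top.$$
Now $w=\xi\nu_k+N(0,6\Sigma_k)$. If $y_1\ne y_2$, then $|\xi|=2$. Otherwise $|\xi|$ is uniform on $\{0,4\}$. This gives both means.

The cosine weights are bounded, so Lemma 1 applies directly to $\widehat W_q$. The weights $g_i$ in $\widehat W_*$ have bounded $\psi_1$ norm. Hence $\sum g_i^2\le CN'$ and $\max|g_i|\le C\log p$ w.h.p. Applied conditionally, Lemma 1 bounds the fluctuation about the conditional mean by $C\sqrt{p/N'}$. The conditional mean itself fluctuates by $O_p(N'^{-1/2})$ in Frobenius norm. ∎

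Finally, put $n_1=n-1$. Let $\bar y_k$ be the average hidden label in domain $k$, and let $\lambda_k=n(1-\bar y_k^2)$. By Hoeffding's inequality, $\max_k n\bar y_k^2\le C\log p$ w.h.p. Given the labels, rotational invariance shows that $S_k$ is independent of the sample mean, and that under Assumption 3
$$n_1S_k\overset d=\sum_{i=1}^{n_1}(\eta_i\nu_k+\Sigma^{1/2}z_i)(\eta_i\nu_k+\Sigma^{1/2}z_i)^\top\quad\text{whenever }\|\eta\|^2=\lambda_k.\tag{8}$$

### A.2 Proof of Theorem 1

We use two published results.

**(U)** (Brailovskaya and van Handel, 2024, Section 2.2.1, unbounded case.) Let $X=Z_0+\sum_kZ_k$ be a sum of symmetric $p\times p$ matrices, with $Z_0$ deterministic and the other terms independent and centered. Let $X_G$ be Gaussian with the same mean and covariance. Put
$$\sigma^2=\|\mathbb E(X-Z_0)^2\|,\quad \sigma_*^2=\sup_{\|u\|=\|w\|=1}\mathbb E|u^*(X-Z_0)w|^2,\quad \bar r^2=\mathbb E\max_{k\ge1}\|Z_k\|^2.$$
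Let $t\ge0$ and $r\ge\sqrt{\bar r\sigma}+\sqrt2\,\bar r$. The probability that $\max_{k\ge1}\|Z_k\|\le r$ while the Hausdorff distance between the two spectra exceeds $C(\sigma_*t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt)$ is at most $pe^{-t}$.

**(B)** (Benaych-Georges and Nadakuditi, 2011.) Let $W$ be a GOE matrix with $\operatorname{Var}\langle W,Q\rangle=2\|Q\|_F^2/p$ for symmetric $Q$. For a unit vector $v$ and fixed $x>1$, $\lambda_{\max}(W+xvv^\top)\to x+1/x$ in probability.

The hypotheses of the theorem imply
$$n\alpha^2\asymp p/\sqrt K,\qquad p/N\asymp\alpha^2/\sqrt K,\qquad n\ge cn\alpha^2\ge c'\log^{10}p.\tag{9}$$

*Step 1: reduction to a U-statistic.* Condition on the $\lambda_k$. In (8), take the $\eta_i$ independent and uniform on $\{\pm\sqrt{\lambda_k/n_1}\}$. By (9), $\lambda_k/n_1=1+o(\alpha)$. The summands in (8) are then i.i.d. with mean $T+\bar\nu e_k^\top+e_k\nu_k^\top+o(\alpha)$. Lemma 1, (6) and (9) give $\|\widehat T-T\|=o(\alpha)$ w.h.p. Condition on such a $\widehat T$.

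For $k\in\mathcal K_1$, write $n_1\widetilde S_k=\sum_ix_{ki}x_{ki}^\top$ using this representation. Put $h_{ki}=x_{ki}x_{ki}^\top-I$ and $C_k=I+B_k$, where $B_k=\mathbb Eh_{ki}$. A tilde on a vector denotes multiplication by $\Gamma^{1/2}$. Uniformly in $k$,
$$B_k=\tilde{\bar\nu}\,\tilde e_k^\top+\tilde e_k\tilde\nu_k^\top+o(\alpha).\tag{10}$$
Define
$$A_k=\sum_{i\ne j}h_{ki}\Gamma h_{kj},\qquad s=n\sqrt{Kp\operatorname{tr}\Gamma^2}\asymp np\sqrt K,\qquad X=\frac1s\sum_{k\in\mathcal K_1}A_k.$$
A random sign has fourth cumulant $-2$. Hence, with $u_k=\sqrt{\lambda_k/n_1}\,\tilde\nu_k$ and symmetric $Q$,
$$\operatorname{Var}\langle h_{ki},Q\rangle=2\operatorname{tr}(QC_kQC_k)-2(u_k^\top Qu_k)^2.\tag{11}$$

Let $w_{ki}=x_{ki}^\top\Gamma x_{ki}$. Their average is $\widehat\tau=\operatorname{tr}(\Gamma\bar S)$. Expanding the diagonal terms gives, in spectral norm,
$$|\mathcal K_1|n_1^2\widehat M-sX=\sum_{k,i}(w_{ki}-\widehat\tau)x_{ki}x_{ki}^\top+O_p(N).$$
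The matrices $C_k$ differ from each other by bounded matrices of rank at most two. Thus $\max_k|\mathbb Ew_{ki}-\widehat\tau|=O_p(1)$, and replacing $\widehat\tau$ by $\mathbb Ew_{ki}$ costs $O_p(N)$. By polarization of (11), each resulting summand has mean of norm $O(1)$.

Truncate the centered weights at $C\sqrt p\log p$. W.h.p. this changes no summand, and it changes each mean by $O(1)$. Lemma 1 now bounds the sum by $O_p(N+p\sqrt N\log p)$, which is $o_p(s)$ by (9). So a positive multiple of $\widehat M$ equals $X+o_p(1)$.

*Step 2: the mean.* We have $\mathbb EA_k=n_1(n_1-1)B_k\Gamma B_k$. Expand this using (10). The main term of $B_k\Gamma B_k$ is $(e_k^\top\Gamma^2e_k)\tilde{\bar\nu}\tilde{\bar\nu}^\top$. The others are $O(\alpha)\tilde{\bar\nu}\tilde e_k^\top$, its transpose, $O(1)\tilde e_k\tilde e_k^\top$ and $o(\alpha^2)$. Their averages are $o(\alpha^2)$ by (6) and Cauchy–Schwarz. Since $\|\tilde{\bar\nu}\|^2=b^2+o(1)$, (5) with $G=T^{-2}$ yields
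$$\mathbb EX=\theta vv^\top+o(1),\qquad v=\tilde{\bar\nu}/\|\tilde{\bar\nu}\|.$$

*Step 3: the covariance.* Let $Q$ be symmetric with $\|Q\|_F=1$, and let $g,g'$ be independent copies of $h_{ki}-B_k$. The Hoeffding decomposition and (11) give
$$\operatorname{Var}\langle A_k,Q\rangle=2n_1(n_1-1)\,\mathbb E\{\operatorname{tr}(Qg\Gamma g')\}^2+O(n^3\alpha^2).$$
The remainder is $o(n^2p)$ by (9). The expectation depends only on the covariance (11). The rank-one term in (11) contributes $O(1)$, since $\mathbb E(u_k^\top\Gamma g'Qu_k)^2\le C$. Wick's formula for the other term gives
$$\mathbb E\{\operatorname{tr}(Qg\Gamma g')\}^2=\operatorname{tr}(\Gamma C_k\Gamma C_k)\operatorname{tr}(QC_kQC_k)+\{\operatorname{tr}(QC_k\Gamma C_k)\}^2+O(1).$$
By (10), $\|B_k\|_F=o(\sqrt p)$ and $|\operatorname{tr}(QC_kQC_k)-1|\le C\|Q\tilde e_k\|+o(1)$. By (6), $\operatorname{avg}\|Q\tilde e_k\|^2\to0$. Therefore, uniformly in $Q$,
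$$\operatorname{Var}\langle X,Q\rangle=\frac2p\Big(1+\frac{\langle Q,\Gamma\rangle^2}{\|\Gamma\|_F^2}+o(1)\Big).$$
In particular, $\sigma=O(1)$ and $\sigma_*=O(p^{-1/2})$.

For some $\epsilon_p\to0$, we can thus write $X_G-\mathbb EX$ as a sum of three independent Gaussian matrices. They are $\sqrt{1-\epsilon_p}\,W$, a $N(0,2/p)$ multiple of $\Gamma/\|\Gamma\|_F$, and a matrix whose covariance is at most $2\epsilon_p$ times that of $W$. By Jensen's inequality, the last has expected norm at most $\sqrt{2\epsilon_p}\,\mathbb E\|W\|$. Hence $X_G=\theta vv^\top+W+o_p(1)$.

*Step 4: the size of the summands.* For a set $J$ of indices put $V_J=\sum_{i\in J}h_{ki}$. Then $A_k$ is the average of $4V_J\Gamma V_{J^c}$ over all subsets $J$. The following bounds hold in $L^t$ for $t=O(\log p)$.

If $n\ge p$, Lemma 1 gives $\|V_J\|\le C(n\alpha+\sqrt{np})\le C\sqrt{np}$.

If $n<p$, write $V_J=UU^\top-|J|I$ and $V_{J^c}=U'U'^\top-|J^c|I$. Then $\|U\|,\|U'\|\le C\sqrt p$. Given $U'$, the matrix $U^\top\Gamma U'$ has size at most $n\times n$, and its rows are independent and centered with sub-Gaussian norm at most $C\|U'\|$. Its norm is therefore at most $C\sqrt{np}$.

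In both cases $\|A_k\|\le C(np+p\sqrt{np})$ in $L^{\log p}$. Since $K^{1/\log p}\le e^2$,
$$\bar r\le C(K^{-1/2}+\sqrt{p/N})\le CK^{-1/4}\le C\log^{-5}p.$$

*Step 5: the errors.* Apply (U) with $r=C\log^{-5/2}p$ and $t=2\log p$, and then (B). For each fixed $|x|<\theta-1$,
$$\lambda_{\max}(X+xvv^\top)\to\theta+x+(\theta+x)^{-1}.$$
By Step 1, the left side is at least $\lambda_{\max}(X)+x(\widehat v^\top v)^2-o_p(1)$. Letting $x$ tend to zero from both sides gives $(\widehat v^\top v)^2\to\rho^2:=1-\theta^{-2}$. Consequently,
$$(\widehat d_1^\top\bar\nu)^2=b^2\rho^2+o_p(1),\qquad \widehat d_1^\top\Sigma\widehat d_1=1-b^2\rho^2+o_p(1).$$
Also $\widehat d_1^\top e_K=o_p(1)$, because $\widehat d_1$ uses only sources. Now (7) gives the first limit.

For $q=\widehat d_1/2$ we have $\psi(q^\top\bar\nu)=\psi(b\rho/2)+o_p(1)$, which is bounded away from zero. By (6), $\operatorname{avg}_{\mathcal K_2}(q^\top e_k)^2\to0$. Since $n|\mathcal K_2|/p\to\infty$, Lemma 2 gives
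$$\widehat W_q=e^{-3q^\top\Sigma q}\psi(q^\top\bar\nu)\bar\nu\bar\nu^\top+o_p(1).$$
Thus $\Gamma\widehat u$ is asymptotically parallel to $T^{-1}\bar\nu$, which is a multiple of $\Sigma^{-1}\bar\nu$. The second limit follows from (5) and (7). ∎

### A.3 Proof of Theorem 2

Multiply the data by $T^{-1/2}$. Then $\bar\nu=bv$ and $\Sigma=I-\bar\nu\bar\nu^\top$. The coordinates $e_{kj}$ are independent and uniform on $\{\pm\sqrt{a_j/p}\}$, where $a_j=\alpha^2/(4T_{jj})$. Note that $\sum_ja_j^2=pa^2$ and $a_j\le Ca$.

Reveal the $\bar y_k$. Condition on them and on the observed labels, and assume $\max_kn\bar y_k^2\le C\log p$. The hypotheses imply $n\alpha^2=o(p)$ and $n\ge c\sqrt p$.

Let $\omega=(v,e_1,\dots,e_K)$, and let $\omega'$ be a second copy. Put
$$t=v^\top v',\qquad u=b^2t,\qquad \xi_k=(e_k^\top e_k',\ \bar\nu^\top e_k',\ \bar\nu'^\top e_k).$$
Let $\mathbb Q$ be the law of the available data when all observations are $N(0,I)$. Let $\Lambda_\omega$ be the likelihood ratio with respect to $\mathbb Q$. It factors over labeled observations, sample means and sample covariances.

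*Step 1: single observations.* The likelihood ratios of $N(f,I-\bar\nu\bar\nu^\top)$ and $N(f',I-\bar\nu'\bar\nu'^\top)$ have the following inner product under $N(0,I)$:
$$\frac1{\sqrt{1-u^2}}\exp\Big(f^\top f'-\frac{r^2+r'^2-2urr'}{2(1-u^2)}\Big),\qquad r=f^\top\bar\nu',\quad r'=f'^\top\bar\nu.\tag{12}$$
So the labeled observations and the sample means contribute at most $e^{C(m+K\log p)}=e^{o(p)}$ to $\mathbb E_{\mathbb Q}\Lambda_\omega\Lambda_{\omega'}$.

*Step 2: sample covariances.* Let $P_\lambda$ be the law in (8) with $\|\eta\|^2=\lambda$. Its density with respect to $P_0$ at a matrix $S$ is
$$e^{-\lambda\nu_k^\top\Sigma^{-1}\nu_k/2}\ \mathbb E_\phi\cosh\Big(\phi_1\sqrt{\lambda\,\nu_k^\top\Sigma^{-1}S\Sigma^{-1}\nu_k}\Big),$$
where $\phi$ is uniform on the unit sphere of $\mathbb R^{n_1}$. The second factor increases with $\lambda$. Hence $P_\lambda\le CP_{\lambda'}$ for $\lambda'\in[\lambda,\lambda+1]$.

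A $\chi^2_{n_1}$ variable lies in $[\lambda_k,\lambda_k+1]$ with probability at least $c/\sqrt n$. Therefore $P_{\lambda_k}\le C\sqrt n\,\widetilde P$, where $\widetilde P$ is the subprobability obtained from (8) by taking $\eta\sim N(0,I)$ on the event $\|\eta\|^2\le2n$. Replacing every $P_{\lambda_k}$ by its $\widetilde P$ costs another factor $e^{o(p)}$.

Let $J_k$ be the inner product under $\mathbb Q$ of the two densities of $\widetilde P$, for $\omega$ and $\omega'$. By (12), Jensen's inequality and Cauchy–Schwarz, $J_k\le e^{Cn}$.

Without the restriction on $\eta$, the law $\widetilde P$ is Wishart with covariance $I+B$, where $B=\bar\nu e_k^\top+e_k\bar\nu^\top+e_ke_k^\top$. For $0\le x\le1$, a two-dimensional determinant computation gives
$$\det(I-xBB')=1-2xu\xi_{k1}+O(\|\xi_k\|^2).$$
For small $\|\xi_k\|$ this never vanishes. By continuity in $x$, the matrix $(I+B)^{-1}+(I+B')^{-1}-I$ is then positive definite, and Gaussian integration gives $J_k\le\det(I-BB')^{-n_1/2}$. Combining the two bounds, for all $\xi_k$,
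$$J_k\le\exp(n_1u\xi_{k1}+Cn\|\xi_k\|^2).$$

*Step 3: averaging.* Given $v,v'$, the $\xi_k$ are independent and $\mathbb Ee^{x\xi_{k1}}\le e^{x^2a^2/(2p)}$. All their coordinates are sub-Gaussian with variance proxy $C\alpha^2/p$. Fix $\varepsilon>0$ with $(1+\varepsilon)\theta^2<1$. Since $n\alpha^2=o(p)$, Hölder's inequality gives, for a small constant $c_1>0$,
$$\mathbb E\big[J_ke^{c_1p\|\xi_k\|^2}\mid v,v'\big]\le2\exp\Big(\frac{(1+\varepsilon)n^2u^2a^2}{2p}\Big).$$
The product of these bounds is $2^K\exp((1+\varepsilon)\Theta^2pt^2/2)$. Moreover, $\mathbb Ee^{\gamma pt^2/2}\le(1-\gamma)^{-1/2}$ for $0\le\gamma<1$. Put $O=t^2+\|\xi_K\|^2$. After decreasing $c_1$, we obtain
$$\mathbb E_{\omega,\omega'}\big[e^{c_1pO}\,\mathbb E_{\mathbb Q}\Lambda_\omega\Lambda_{\omega'}\big]\le e^{o(p)}.$$

Let $\Lambda=\mathbb E_\omega\Lambda_\omega$, and let $\langle\cdot\rangle$ average over two independent posterior draws. The last display says that $\mathbb E_{\mathbb Q}[\Lambda^2\langle e^{c_1pO}\rangle]\le e^{o(p)}$. By Cauchy–Schwarz, $\mathbb E\langle e^{c_1pO}\rangle^{1/2}\le e^{o(p)}$ under the actual law. Jensen's inequality gives $\mathbb E\langle O\rangle\to0$.

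By (12), the predictive law of $x_*$ given either label has chi-square divergence at most $C\langle\sqrt O\rangle$ from $N(0,I)$. The expected total variation distance between the two predictive laws therefore tends to zero. ∎

### A.4 Proof of Theorem 3

For $\Omega=I$, the next lemma is Theorem 2.2 of Schramm and Wein (2022).

**Lemma 3.** Let $\omega$ take finitely many values and let $y$ be a function of $\omega$. Given $\omega$, let $Y$ be Gaussian with covariance $\Omega(\omega)\succ0$. Let $\mathcal C_\ell$ be the tensor of joint cumulants $\operatorname{cum}(y,Y_{i_1},\dots,Y_{i_\ell})$. Every polynomial $f$ of degree at most $D$ satisfies
$$(\mathbb E[yf(Y)])^2\le\mathbb Ef(Y)^2\sum_{\ell=0}^D\frac{\|\mathbb E(\Omega^{-1})^{\otimes\ell}\|\,\|\mathcal C_\ell\|_F^2}{\ell!}.$$

*Proof.* By the definition of cumulants, for small $t$,
$$\mathbb E[ye^{t^\top Y}]=\mathbb Ee^{t^\top Y}\sum_\ell\langle\mathcal C_\ell,t^{\otimes\ell}\rangle/\ell!.$$
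Comparing coefficients gives $\mathbb E[yf]=\mathbb E\sum_{\ell\le D}\langle\mathcal C_\ell,F_\ell\rangle/\ell!$, where $F_\ell=\mathbb E[\nabla^\ell f\mid\omega]$. The Hermite expansion gives $\mathbb E[f^2\mid\omega]=\sum_\ell\langle F_\ell,\Omega^{\otimes\ell}F_\ell\rangle/\ell!$. Apply Cauchy–Schwarz jointly in $\omega$ and $\ell$. ∎

*Step 1: reduction to cumulants.* Use the coordinates of Subsection A.3. Condition on the observed labels and multiply each labeled observation by its label, so that $y_i=1$ for these observations. Let $Y=(Y_{ij})$ collect all observations $i$, including the test point, and all coordinates $j$.

The conditional precision matrix of each observation is $I+c_bvv^\top$, with $c_b=b^2/(1-b^2)$. We have $\|\mathbb E(vv^\top)^{\otimes j}\|_F^2=\mathbb E(v^\top v')^{2j}\le(j/p)^j$. Expanding the tensor power gives
$$\|\mathbb E(\Omega^{-1})^{\otimes\ell}\|\le(1+c_b\sqrt{\ell/p})^\ell\le C,$$
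since (4) implies $D^3\le p$. Lemma 3 yields
$$\mathrm{Corr}_D^2\le C\sum_{1\le|\beta|\le D}\mathcal C_\beta^2,\tag{13}$$
where $\beta$ is a multiset of pairs $(i,j)$ and $\mathcal C_\beta=\operatorname{cum}(y_*,(Y_{ij})_{(i,j)\in\beta})$.

Let $g_i$ be independent standard normals, $\chi_i=y_i+\sqrt{-1}\,g_i$, and $k(i)$ the domain of observation $i$. Define
$$Y^\circ_{ij}=\chi_i\bar\nu_j+y_ie_{k(i)j}.\tag{14}$$
The joint moment generating functions of $(y_*,Y)$ and $(y_*,Y^\circ)$ differ by the factor $e^{\|t\|^2/2}$, where $t$ is the argument for $Y$. So we may compute $\mathcal C_\beta$ from $Y^\circ$.

*Step 2: diagrams.* View $\beta$ as a bipartite multigraph between observations and coordinates. Color each edge *shared* or *specific*, according to the term chosen in (14). An edge then carries one factor at each endpoint. Attach the extra factor $y_*$ to the test observation.

By the formula of Leonov and Shiryaev (1959), a cumulant of products is a sum over partitions of the factors. A partition is included if the edges connect all its blocks, and it contributes the product of the cumulants of its blocks. Factors at different vertices are independent, so each block lies at one vertex. Call a coloring with such a partition a *diagram*. A diagram with nonzero contribution has the following properties.

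(a) Each block at a coordinate has even size and one color. The edges of a specific block come from one domain.

(b) Each block at an unlabeled training observation has even size. It is not a pair of shared edges, because $\mathbb E\chi_i^2=0$.

(c) A block of size $r$ contributes at most $(r-1)!$ in absolute value. At a coordinate, this bound is multiplied by the absolute values of the factors.

For (c), note that the Taylor coefficients of $\tanh$ are at most one in absolute value, and that $g_i$ affects only cumulants of order two.

Call a vertex *regular* if it has degree two and is a coordinate or an unlabeled training observation. Call all other vertices *special*, and let $s\le2D$ be the sum of their degrees. The graph is connected and contains the test vertex. Its edges therefore split into $s/2$ chains with special endpoints and regular interior vertices.

Each regular vertex is a single block. The sum of $\prod_B(|B|-1)!$ over partitions of an $r$-set is $r!$. So, for each coloring, the factorial weights in (c) sum to at most $(s+1)!$.

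*Step 3: one diagram.* Fix a *shape*, meaning the multigraph with its vertex types but without indices, and fix a diagram on it. Suppose it has $\ell$ edges, $J$ coordinates and $V$ training observations. Give weight $b^2/p$ to a shared edge and weight $a_j/p$ to a specific edge at coordinate $j$. Let $\Xi$ be the sum of the product of these weights over all index assignments that respect (a).

Recall that $\sum_j a_j^2=pa^2$ and $a_j\le Ca$. Summing over coordinates leaves at most $C^sp^{J-\ell}$, times $b^2$ for each shared edge and $a$ for each specific edge.

Let $h_1$ and $h_2$ count the regular observations with one and with two specific edges. By (b), there are no others. Join two observations if they have edges in a common specific block at a coordinate. Each resulting component lies in one domain.

Consider a component with no special observation. Its number of specific edges is even by (a). It also has a shared edge, because the diagram connects it to $y_*$. Hence it contains at least two observations counted by $h_1$.

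Choose the special training observations first, each in at most $m$ or $N$ ways. The domains of the remaining components can then be chosen in at most $K^{h_1/2}$ ways. Each regular observation can then be chosen in at most $n$ ways.

Put $u=L\max\{m,\sqrt p\}/p$. By (4),
$$p^{-1/2}\le u\le1/L,\qquad m/(pu)\le1/L,\qquad Nu^2/p\le L^{-4}.$$
Connectedness gives $\ell\ge V+J$, so
$$p^{J-\ell}\le p^{-V}u^{2(\ell-V-J)}=u^{\deg(*)}\prod_{i\ne*}\frac{u^{\deg(i)-2}}p\prod_ju^{\deg(j)-2}.$$
Combine each factor with the number of choices for its vertex.

- The test vertex, of degree $r$, contributes $u^r\le L^{-r}$.
- A labeled vertex of degree $r$ contributes $mu^{r-2}/p\le L^{-r}$.
- A special unlabeled vertex has degree $r\ge4$ and contributes $Nu^{r-2}/p\le L^{-r}$.
- A special coordinate has degree $r\ge4$ and contributes $u^{r-2}\le L^{-r/2}$.
- A regular observation contributes $\sqrt K\,nab^2/p=\Theta$ if it is counted by $h_1$. Otherwise it contributes $na^2/p=\Theta\varpi^2$, where $\varpi=\sqrt a/(bK^{1/4})$.

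The factors $a$ and $b^2$ at special observations are absorbed in $C^s$. Thus
$$\Xi\le C^sL^{-s/2}\Theta^{h_1+h_2}\varpi^{2h_2}.\tag{15}$$

*Step 4: summation.* Along a chain, the color does not change at a regular coordinate. At a regular observation it either switches or remains specific. For a chain with $t$ regular observations, the square roots of its factors in (15) therefore sum over colorings to at most
$$2\{\sqrt\Theta(1+\varpi)\}^t\le2(1-\varepsilon)^{t/2},$$
by (3). Apply the triangle inequality in $\ell^2$ over index assignments. A shape whose chains contain $t_1,\dots,t_{s/2}$ regular observations contributes to (13) at most
$$((s+1)!)^2C^sL^{-s/2}(1-\varepsilon)^{t_1+\dots+t_{s/2}}.$$

A shape is determined by the degrees and types of its special vertices, a pairing of their $s$ half-edges, and the numbers $t_i$. The first two can be chosen in at most $C^ss^{s/2}$ ways. Summing over the $t_i$ gives
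$$\mathrm{Corr}_D^2\le\sum_{s=2}^{2D}\Big(\frac{Cs^5}{\varepsilon L}\Big)^{s/2}\le\frac{C'}{\varepsilon L}$$
for $D\le c(\varepsilon L)^{1/5}$. ∎

### A.5 Proof of Theorem 4

Let $H=\operatorname{avg}\nu_k\nu_k^\top$. Call a subspace with projector $P$ *$\eta$-good* if $\|P^\perp HP^\perp\|\le\eta$, where $P^\perp=I-P$. Suppose that symmetric matrices $M,M'$ satisfy
$$M\succeq c\lambda H,\qquad \operatorname{tr}M\le C\lambda,\qquad \|M'-M\|\le\eta\lambda.\tag{16}$$
Then the top $r$-dimensional eigenspace of $M'$ is $C(1/r+\eta)$-good. Indeed, Weyl's inequality gives $\|P^\perp MP^\perp\|\le\operatorname{tr}M/r+2\eta\lambda$.

*Step 1: the case $N\ge C_0p\sqrt K/\alpha^2$.* Divide each domain into four folds of disjoint pairs. Let $T_k^{(j)}$ be the average of $(x-x')(x-x')^\top/2$ over the pairs in fold $j$. With domain indices taken modulo $K$, put
$$A_k=T_k^{(1)}-T_{k+1}^{(2)},\qquad A_k'=T_k^{(3)}-T_{k+1}^{(4)}.$$
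These matrices are independent, and both have mean $B_k=\nu_k\nu_k^\top-\nu_{k+1}\nu_{k+1}^\top$. Let $M'$ be the symmetric part of $\operatorname{avg}A_kA_k'$, and let $M=\operatorname{avg}B_k^2$.

By (5), $\|x\nu_k+x'\nu_{k+1}\|^2\ge c\alpha^2(x^2+x'^2)$ for all scalars $x,x'$. Hence $\|B_kw\|^2\ge c\alpha^2(\nu_k^\top w)^2$, and so $M\succeq c\alpha^2H$. Also $\operatorname{tr}M\le C\alpha^2$.

W.h.p.,
$$\max_k\|A_k'\|\le C(\alpha+\sqrt{p/n}+p/n),\qquad \|\operatorname{avg}A_k'^2\|\le C(\alpha^2+p/n).$$
The first bound follows from Lemma 1 and implies the second when $n\ge p$. When $n<p$, use $A_k'^2\preceq C(p/n)(T_k^{(3)}+T_{k+1}^{(4)})$ and apply Lemma 1 to the average.

Now write $A_kA_k'-B_k^2=(A_k-B_k)A_k'+B_k(A_k'-B_k)$. Apply Lemma 1 to the first sum conditionally on the $A_k'$, and to the transpose of the second sum. With $\zeta=p/(n\sqrt K)\le\alpha^2/C_0$, this gives
$$\|M'-M\|\le C(\alpha\sqrt\zeta+\zeta+\zeta^2)\le C\alpha^2/\sqrt{C_0}.$$
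So (16) holds with $\lambda=\alpha^2$ and $\eta=C/\sqrt{C_0}$.

*Step 2: the case $N\ge C_0p^2$.* Take $M'=\widehat W_*$, computed from all domains. This is a variant of the fourth-moment method of Cardoso (1989). Lemma 2 gives (16) with $\lambda=p^{-1/2}$ and $\eta=C/\sqrt{C_0}$.

Let $E$ be the sum of the top $r$-dimensional eigenspaces from Steps 1 and 2. It is computable in polynomial time. In either case it is $\eta_0$-good w.h.p., where $\eta_0=C(1/r+C_0^{-1/2})$.

*Step 3: unrestricted time, $N\ge C_0p$.* Take a net of small constant mesh, with $e^{O(p)}$ points, on the sphere of radius $1/(4\kappa)$. Choose a rank-$r$ projector minimizing $\max_q\|P^\perp\widehat W_qP^\perp\|$ over this net.

By Lemma 2, $0\preceq\mathbb E\widehat W_q\preceq H$ for every $q$ in the net. Comparison with the top eigenspace of $H$ bounds the minimum by $C/r+C\sqrt{p/N}$. For the net point closest to the direction of $\bar\nu$, (5) gives $c\le q^\top\nu_k\le1/2$ for all $k$, so $\mathbb E\widehat W_q\succeq cH$. The chosen subspace $E$ is therefore $\eta_0$-good.

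*Step 4: classification.* Let $\check T$ be the average of all $T_k^{(j)}$. By Lemma 1, $\|\check T-\Sigma-H\|\le C\sqrt{p/N}$ w.h.p. Use Fisher's rule on $F=\check T^{-1}E$.

Let $\nu_0=\operatorname{avg}\nu_k$, so that $\nu_0\nu_0^\top\preceq H$. The vector
$$(\Sigma+H)\Sigma^{-1}\nu_0=\nu_0+H\Sigma^{-1}\nu_0$$
lies within $C\sqrt{\eta_0}$ of $E$. Hence $\Sigma^{-1}\nu_0$ lies within $C\sqrt{\eta_0}$ of $F$. By (5), both $\nu_K^\top\Sigma^{-1}\nu_0$ and $\nu_0^\top\Sigma^{-1}\nu_0$ equal
$$\frac{\Delta^2}4+\frac{\alpha^2\operatorname{tr}\Sigma^{-1}}{4pK}+o(1).$$
The maximum in (7) is thus at least $\Delta/2-C\sqrt{\eta_0}-o(1)$. Choose $r$ large and then $C_0$ large.

If $K\le\kappa$, then $\nu_K\nu_K^\top\preceq\kappa H$. The same argument with $\nu_K$ in place of $\nu_0$ gives the claim about the Bayes error. ∎

### A.6 Proof of Theorem 5

For (i), Steps 2 and 3 of Subsection A.5 do not use equality of the covariances. They give a subspace $E$ within $C\sqrt{\eta_0}$ of $\nu_0$. By (5), $\nu_0^\top\nu_K=\|\nu_0\|^2+o(1)$ and $\|\nu_0\|\ge\|\bar\nu\|-o(1)$. Since $\Sigma_K\preceq\kappa I$, (7) with $F=E$ proves the claim.

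For (ii), follow Subsection A.4 with (14) replaced by $Y_{ij}^\circ=\chi_i(\bar\nu_j+e_{k(i)j})$. Every block of size two at an unlabeled training observation now vanishes. There are thus no regular observations, so $\ell\le s$ and condition (3) is not needed. The conditional covariance is at least $cI$, so the operator norm in Lemma 3 is at most $C^\ell\le C^s$. This factor is absorbed in (15), and Step 4 applies with all $t_i=0$. ∎
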